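# The Computational Price of Position Bias in Counterfactual Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Learning to Rank (LTR) trains a ranker on logged clicks and corrects for position bias with Inverse Propensity Scoring (IPS). The usual convergence guarantees concern a convex surrogate of the ranking metric. In this paper we determine how large a log must be for an efficient algorithm to converge in the ranking metric itself, when a perfect linear ranker exists. With IPS weights of size $M$ and $g$ relevance grades, the answer scales as $M^g$, although a log of order $M$ is statistically sufficient. If each query is shown fewer than $g-1$ times, no log of polynomial size is enough.

These results follow from a characterization that covers a broad class of click models. The data needed for efficient learning is governed by a hypothesis test that ignores the features: detecting whether one position ever holds a more relevant item than another. We turn the optimal test into a gradient method, and prove that no efficient learner succeeds on a log too small for the test. The lower bounds assume subexponential hardness of Continuous Learning with Errors. The upper bounds are unconditional.

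## 1 Introduction

Clicks are a cheap and plentiful training signal for ranking systems, but users rarely examine low-ranked items. Counterfactual LTR compensates by dividing each click by its examination probability, or *propensity* [13]. This gives an unbiased estimate of a ranking metric. Because the metric is not convex, the estimate is usually replaced by a hinge upper bound and minimized with Stochastic Gradient Descent (SGD).

Jagerman and de Rijke [12] ask how much the IPS weights slow this process down. They bound the number of SGD steps by a quantity quadratic in the largest weight $M$. Their CounterSample algorithm replaces $M$ by the average weight. The analysis assumes binary relevance, and it leaves non-convex objectives and misspecified propensities open.

The goal, however, is a good ranking, and the surrogate can have a bad minimizer even when a perfect linear ranker exists. In this paper we therefore ask:

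> *How large must a click log be before any efficient algorithm can find a good ranker?*

We answer this question through a statistical task that we call an *audit*. An auditor sees only the clicks. It must decide whether the item at position $a$ is never more relevant than the item at position $b$, or exceeds it by at least $\beta$ on average. Let $1/\delta(\beta)$ be the order of the number of records this takes. For lists of $K$ items and a perfect ranker with margin $1/B$, we prove, informally, that

$$\frac{1}{\delta(C_0\epsilon)}\ \le\ \text{log size needed to reach regret }\epsilon\text{ efficiently}\ \le\ \Big\lceil\frac{B}{\delta\big(\epsilon/(34K^2B)\big)}\Big\rceil, \tag{1}$$

where $C_0$ is an absolute constant.

The contributions of this paper are:

- We prove the lower bound in (1) for all polynomial-size learners, whatever their loss, optimizer or model class (Theorem 1).
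- We introduce CounterPair, an SGD method that attains the upper bound (Theorem 2). It follows that efficient learning is possible exactly when a certain unbiased pairwise estimator exists (Corollary 1).
- We show that position bias costs a factor $M$ statistically and $M^g$ computationally, with a sharp threshold at $g-1$ impressions per query (Theorems 3 and 4).
- We show that knowing marginal propensities is not enough for efficient learning, and that an arbitrarily small query-dependent error in them can rule it out (Corollary 2).

Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 prove the two sides of (1). Section 6 applies them to position bias, and Section 7 concludes.

## 2 Related Work

### 2.1 Counterfactual LTR

IPS yields unbiased estimates of additive ranking metrics [1, 13], and it has been extended to pairwise losses [11]. Wang et al. [24] observe that IPS surrogates are harmed by comparisons between two relevant items. For binary relevance, Saito [20] removes those comparisons with an unbiased estimator that uses the clicks on both items. Oosterhuis [18] shows that unbiasedness is unattainable for many click models within the usual family of estimators.

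Our estimator for $g$ grades reduces to Saito's in the noise-free binary case. Unlike this line of work, we prove limits on all efficient algorithms.

### 2.2 Learning Halfspaces with Noise

Halfspaces are efficiently learnable under random classification noise [2], and unbiased loss corrections handle known noise rates [17]. Uncorrected convex losses can fail [16]. Under Massart noise, where the flip probability depends on the example, error close to the noise bound is achievable [7]. Doing much better is hard for statistical query algorithms [4, 8] and under lattice assumptions [9]. Tiegel [23] proves agnostic hardness from Continuous Learning with Errors (CLWE) [3]. Tradeoffs between data and computation are known for specific halfspace problems [5, 6].

Our Lemma 1 is a one-sided, large-margin variant of the hardness theorem of Diakonikolas et al. [9]. Its proof uses their plan, which builds on [8]: overlap dilated periodic sets, remove a neighborhood of the boundaries, and lift to polynomial features. What is new is the transfer from this single problem to a whole class of feedback models, together with an algorithm governed by the same quantity.

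### 2.3 Testing and Estimation

Tests between convex sets of distributions, and their duality with linear estimators, are classical [10, 14, 15, 19]. So are moment estimators and moment matching for binomial mixtures (see, e.g., [22]). We use these tools in Lemma 2 and Theorem 4. In the cited work they describe statistical limits, whereas here they describe a computational one.

## 3 Background

### 3.1 Learning to Rank with Graded Relevance

A query has $K$ items, indexed by their logged positions. Their features are $x=(x_1,\dots,x_K)$, with $x_a\in\mathbb R^d$ and $\|x_a\|\le1$. The query also has a hidden *state* $\theta$ from a finite set, which determines relevances $r_1,\dots,r_K\in[0,1]$. We write

$$x_{ab}=x_a-x_b,\qquad \Delta_{ab}(\theta)=(r_a-r_b)_+ .$$

An *instance* is a distribution of $(x,\theta)$. The regret of a ranker $h$ is

$$\mathrm{Reg}(h)=\mathbb E\sum_{a\ne b}\Delta_{ab}(\theta)\,\mathbf 1[h(x)\text{ ranks }b\text{ above }a].$$

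This is the amount by which $\mathbb E\sum_a r_a\,\mathrm{rank}(a)$, the risk used in [12, 13], exceeds that of the ideal ordering. For another additive metric such as DCG, the excess lies between $\mathrm{Reg}$ times the smallest and the largest step of the rank discount. Both facts follow by sorting with adjacent swaps.

For $B\ge1$, an instance is *$B$-separable* if some $w^*$ with $\|w^*\|\le B$ satisfies $\langle w^*,x_{ab}\rangle\ge1$ whenever $r_a>r_b$. Equally relevant items may have different scores, and the features need not determine the relevances.

### 3.2 Click Models

A *click model* assigns to each state a known distribution $P_\theta$ over a finite set of feedback values $o$. A log consists of $n$ independent records $(x,o)$ with $o\sim P_\theta$. For a measure $\mu$ on states, let $P_\mu=\sum_\theta\mu(\theta)P_\theta$. We assume that either item of a pair can be the better one, that is,

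$$\beta_{\max}=\min_{a\ne b}\max_\theta\Delta_{ab}(\theta)>0.$$

A click model is *local* if, for every pair $a\neq b$, there is a map $\theta\mapsto\theta'$ with two properties:

- It preserves $r_a$ and $r_b$, and gives all other items a common relevance of at most $\min(r_a,r_b)$.
- A single randomized transformation of the feedback sends $P_\theta$ to $P_{\theta'}$ for every $\theta$.

Every model with $K=2$ is local. So is every model in which items take arbitrary grades from a common scale and receive independent feedback that depends on grade and position: redraw the feedback on the other items at the lowest grade. This covers the position-based model, trust bias and repeated impressions. Only our lower bound needs locality.

### 3.3 Efficient Learners

A *learner* is a Boolean circuit that reads a log, a new list and an independent random string, and outputs a ranking. The random string may have any distribution. The *size* of the learner counts its inputs and gates. Every polynomial-time training procedure with an efficiently evaluable model gives a learner of polynomial size.

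**Assumption 1 (subexponential CLWE).** *Let $s$ be a uniformly random unit vector in $\mathbb R^N$. Consider independent samples $(\Gamma,y)$ with*

$$\Gamma\sim\mathcal N(0,I_N),\qquad y=\sqrt N\langle s,\Gamma\rangle+e \bmod 1,\qquad e\sim\mathcal N(0,N^{-5}).$$

*For all large $N$, no circuit of size $2^{N^{0.6}}$ distinguishes them, with advantage $1/3$, from samples in which $y$ is uniform and independent of $\Gamma$.*

Bruna et al. [3] give a quantum reduction from worst-case lattice problems to CLWE in this parameter range. Its subexponential hardness is also the basis of [23].

## 4 Limits on the Convergence of Efficient Learners

### 4.1 Auditing a Click Log

We compare feedback distributions by their triangular discrimination,

$$D(P,Q)=\sum_o\frac{(P(o)-Q(o))^2}{P(o)+Q(o)} .$$

It is jointly convex and homogeneous of degree one, and randomized transformations cannot increase it. It lies between $\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$ and twice that sum, and it satisfies

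$$D(P,Q)\le\|P-Q\|_1,\qquad \mathrm{TV}(P^n,Q^n)\le\sqrt{nD(P,Q)}. \tag{2}$$

For $0<\beta\le\beta_{\max}$, define

$$\delta(\beta)=\min_{a\ne b}\ \min\big\{D(P_\mu,P_\nu):\ \mathbb E_\mu\Delta_{ab}\ge\beta,\ \ \mathbb E_\nu\Delta_{ab}=0\big\}, \tag{3}$$

where $\mu$ and $\nu$ are distributions over states. Testing between these two convex sets, for the hardest pair, takes $\Theta(1/\delta(\beta))$ records [15]. This is the audit of Section 1.

### 4.2 A Hard Classification Problem

A *masked halfspace* is a distribution of pairs $(\xi,z)$, with $\|\xi\|\le 1$ in dimension at most $B-1$ and $z\in\{0,1\}$, that has the following property. Some $v$ with $\|v\|\le B/4$ satisfies $|\langle v,\xi\rangle|\ge1$ almost surely, and $\alpha(\xi)=\Pr(z=1\mid\xi)$ satisfies

$$\alpha(\xi)=1\ \text{ if }\langle v,\xi\rangle>0,\qquad \alpha(\xi)\le\tfrac34\ \text{ if }\langle v,\xi\rangle<0 .$$

**Lemma 1.** *Under Assumption 1 there is an absolute constant $\tau>0$ such that the following holds for every $c$ and all large $B$. No circuit of size $B^c$, given samples from an arbitrary masked halfspace, produces with probability at least $0.8$ a predictor of $\mathbf 1[\langle v,\xi\rangle>0]$ with error at most $\tau$.*

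*Proof.* Set

$$N=\lfloor(\log_2B)^{1.8}\rfloor,\qquad R=\sqrt N,\qquad \sigma=N^{-2},\qquad \omega=10\sigma/R.$$

For a CLWE sample write $\ell=\|\Gamma\|$, $U=\Gamma/\ell$ and $t=R\langle s,U\rangle$. Then $y=\ell t+e\bmod1$, with $\ell$, $U$ and $e$ independent.

We condition on $|e|\le\sigma$, which fails with probability at most $2\exp(-N/2)$ per sample. The density of $\ell$ on $[R,R+1]$ lies between two positive constants, so rejection sampling makes $\ell$ uniform on that interval. The density of $t$ is proportional to $(1-t^2/N)^{(N-3)/2}$. It is unimodal, bounded above by a constant, and bounded below by a positive constant on $[-\frac14,\frac14]$.

*Labels.* Let $J_t$ be the closed segment between $Rt$ and $(R+1)t$. Let $\mathcal E$ be the set of $t\in[-3,3]$ for which an endpoint of $J_t$ is a half-integer, meaning an element of $\mathbb Z+\frac12$. The set $\mathcal E$ has $O(R)$ points, each of magnitude at least $1/(2R+2)$. For $|t|\le2$,

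$$\text{a half-integer lies within }2\sigma\text{ of an endpoint of }J_t\ \Longrightarrow\ \mathrm{dist}(t,\mathcal E)\le\omega/5. \tag{4}$$

Call $\ell$ *good* if $\ell t'$ is more than $22\sigma$ away from the integers for every $t'\in\mathcal E$. Each $t'$ excludes a set of measure $O(\sigma/|t'|)=O(R\sigma)$. Hence $\ell$ is good with probability $1-O(1/N)$.

Label a sample $z=0$ if $y$ is within $\sigma$ of a half-integer. Label it $z=1$ if $y$ is within $\sigma$ of an integer and $\ell$ is good. Discard all other samples.

Let $\mathcal A\subset(-1,1)$ be the set of $t$ for which $J_t$ contains no half-integer. It is a union of open intervals between consecutive points of $\mathcal E$. Put

$$H=\{t\in\mathcal A:\mathrm{dist}(t,\mathcal E)>\omega/2\}.$$

We need four facts.

(a) *If $\mathrm{dist}(t,\mathcal E)\le\omega$, label 1 cannot occur.* Otherwise some $t'\in\mathcal E$ would have $\ell t'$ within $2\sigma+(R+1)\omega\le22\sigma$ of an integer.

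(b) *If $t\in\mathcal A$ and $\mathrm{dist}(t,\mathcal E)>\omega/4$, label 0 cannot occur.* Label 0 puts a half-integer within $2\sigma$ of $\ell t\in J_t$. That half-integer lies outside $J_t$, so it is within $2\sigma$ of an endpoint. This contradicts (4).

(c) *Given any $t\notin H$, label 1 is at most three times as likely as label 0.* By (a) we may assume $\mathrm{dist}(t,\mathcal E)>\omega$, so $t\notin\mathcal A$. Let $k$ count the half-integers in $J_t$ at distance at least $2\sigma$ from both endpoints. Then $k\ge1$: this follows from (4) if $|t|\le2$, and from the length of $J_t$ otherwise.

Given $e$, the point $\ell t+e$ is uniform on $J_t+e$. Label 0 therefore has probability at least $2\sigma k/|t|$. Since $|t|-4\sigma<k+1$, at most $k+2$ integers lie within $2\sigma$ of $J_t$. Label 1 therefore has probability at most $2\sigma(k+2)/|t|$, and $k+2\le3k$.

(d) *Among retained samples, $\Pr(t\in H)\Pr(z=0)\ge3\tau$ for an absolute constant $\tau>0$.* For fixed $\ell$ and $e$, each condition on $y$ selects intervals of $t$ with length $2\sigma/\ell$ and spacing $1/\ell$. These have total probability $O(\sigma)$, of which $\Omega(\sigma)$ lies in $[-\frac14,\frac14]$. If $z=1$ and $|t|\le\frac14$, all of $J_t$ is within $\frac14+2\sigma$ of one integer. Then $t\in\mathcal A$, and $t\in H$ by (a).

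*Features.* The set $H$ is a union of open intervals with distinct endpoints $t_1,\dots,t_j$, where $j=O(R)$ is even. By (a) and (b), retained samples satisfy $|t-t_i|\ge\omega/4$ for all $i$.

Truncate the coordinates of $U$ to $N$ bits to obtain $\tilde U$, and put $\tilde t=R\langle s,\tilde U\rangle$. Then $|\tilde t-t|\le\omega/8$. Define

$$\xi=\big((1,\tilde U)/2\big)^{\otimes j},\qquad v=-\bigotimes_{i=1}^j\frac{16}{\omega}(-t_i,Rs),\qquad\text{so that}\qquad \langle v,\xi\rangle=-\prod_{i=1}^j\frac{8(\tilde t-t_i)}{\omega}.$$

On retained samples this is at least $1$ if $t\in H$, and at most $-1$ otherwise. The dimension and $\|v\|$ are both $N^{O(\sqrt N)}=B^{o(1)}$. By (b) and (c), $(\xi,z)$ is a masked halfspace for every $s$.

*Distinguisher.* Suppose the circuit in the lemma exists, and train it on retained samples to obtain a predictor $h$. With a constant number of further retained samples, estimate $\mathrm{Cov}(h(\xi),z)$ with error below $\tau$ and confidence $0.99$. Accept if the estimate exceeds $\tau$.

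On CLWE samples, $\mathrm{Cov}(\mathbf 1[t\in H],z)=\Pr(t\in H)\Pr(z=0)\ge3\tau$. A predictor with error at most $\tau$ thus has covariance at least $2\tau$. If $y$ is uniform, retention and labels depend only on $(\ell,y)$, which is independent of $U$. The covariance is then zero.

The advantage is at least $0.78-o(1)$, and the size is $B^{O(c+1)}<2^{N^{0.6}}$. Arithmetic with $\mathrm{poly}(N)$ bits reproduces every rounding and comparison, except with probability $2^{-N}$ per sample. Any auxiliary randomness can be fixed without reducing the advantage. This contradicts Assumption 1. ∎

### 4.3 Lower Bound

**Theorem 1.** *Under Assumption 1 there is an absolute constant $C_0$ such that the following holds for every $c$ and all $B\ge B_0(c)$. Take any local click model and any $\beta\in(0,\beta_{\max}]$. A learner of size at most $B^c$ whose expected regret is at most $\beta/C_0$, on all $B$-separable instances of dimension at most $B$, must read*

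$$n>1/\delta(\beta)$$

*records. If $\delta(\beta)=0$, no such learner exists.*

*Proof.* Write $\delta=\delta(\beta)$, and suppose that such a learner has $n\delta\le1$. We simulate a log from a masked halfspace. We then show that this log is statistically close to the log of a separable instance whose ranking reveals the halfspace.

*States.* Let $a,b,\mu,\nu$ attain (3), and let $\theta^-$ be a state with $\Delta_{ba}(\theta^-)\ge\beta$. Apply the locality map to $\mu$, $\nu$ and $\theta^-$. This preserves $r_a$ and $r_b$ and does not increase $D$.

Next, replace each of $\mu$ and $\nu$ by its equal mixture with $\theta^-$. Split $\mu=\mu_++\mu_0$ according to whether $\Delta_{ab}>0$ or $\Delta_{ab}=0$. Then

$$D(P_\mu,P_\nu)\le\frac\delta2,\qquad \int\Delta_{ab}\,d\mu_+\ge\frac\beta2,\qquad \mu_0(\theta^-)\ge\frac12,\qquad \nu(\theta^-)\ge\frac12. \tag{5}$$

*Simulated log.* For a point $\xi$, let $x(\xi)$ be the list with $x_a=(\xi,0)$, $x_b=(0,0)$ and all other items at $(0,-1)$. A *filler* record has $x_a=(0,0)$, $x_b=(0,1)$, all other items at $(0,-1)$, and feedback drawn from $P_{\theta^-}$.

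Given a sample $(\xi,z)$, draw $\theta\sim\mu$ and $o\sim P_\theta$, independently of the sample.

- If $z=0$ and $\Delta_{ab}(\theta)=0$, output $(x(\xi),o)$.
- If $z=1$ and $\Delta_{ab}(\theta)>0$, output $(x(\xi),o)$ with probability $1/50$.
- In all remaining cases, output a filler.

Given $\xi$, the states of non-filler records have measure $\frac{\alpha}{50}\mu_++(1-\alpha)\mu_0$, where $\alpha=\alpha(\xi)$. If $\langle v,\xi\rangle>0$, this equals $\mu_+/50$. If $\langle v,\xi\rangle<0$, we rewrite it as

$$\frac{\alpha}{50}\,\mu+\Big(1-\frac{51}{50}\alpha\Big)\mu_0 . \tag{6}$$

Both coefficients are non-negative, because $\alpha\le3/4$.

*A nearby separable instance.* Define an instance $\mathcal I$ by replacing $\mu$ with $\nu$ in the first term of (6), and changing nothing else. In $\mathcal I$, every state on the positive side has $r_a>r_b$, and every state on the negative side has $r_a\le r_b$.

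The vector $w^*=(v,B/2)$ therefore orders $a$ and $b$ correctly with margin 1, including on fillers. It gives the remaining items the score $-B/2$, which is at least $B/4$ below the scores of $a$ and $b$. So $\mathcal I$ is $B$-separable.

By convexity, homogeneity and (5), a simulated record and a record of $\mathcal I$ have divergence at most $\frac1{50}\cdot\frac\delta2$. By (2), the two logs are within total variation distance $\sqrt{n\delta/100}\le0.1$.

*From ranking to classification.* Predict that $\xi$ is positive if the learned ranker puts $a$ above $b$ on $x(\xi)$. By (5), a mistake on the positive side costs regret at least $\beta/100$ in $\mathcal I$. On the negative side, $\theta^-$ has mass at least $(1-\alpha)/2$, so a mistake costs at least $\beta/8$. The classification error is thus at most $100\,\mathrm{Reg}/\beta$.

Take $C_0=1000/\tau$. By Markov's inequality, training on a log of $\mathcal I$ gives error at most $\tau$ with probability at least $0.9$. Training on the simulated log does so with probability at least $0.8$. The draws of states and feedback can be supplied in the random string, so the resulting circuit has size polynomial in $B$. This contradicts Lemma 1. ∎

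### 4.4 Discussion

In a separable instance, opposite strict preferences never occur at the same features. A learner with unlimited time can use this fact. An auditor cannot, because $\mu$ in (3) may mix both preferences. Theorem 1 shows that, in the worst case, an efficient learner needs as much data as the auditor.

Binary classification is the case $K=2$ without ties. There, clean labels give $\delta(\beta)\asymp\beta$. Random classification noise at a constant rate gives $\delta(\beta)\asymp\beta^2$, in line with the quadratic dependence on accuracy found in [6]. Massart noise gives $\delta(\beta)=0$ for small $\beta$, in line with [9].

## 5 Convergence with Signed Pair Weights

### 5.1 CounterPair: SGD on Weighted Pairs

CounterPair gives each ordered pair a weight $\phi_{ab}(o)$, which may be negative and may be randomized. Let $\Pi$ denote projection onto the ball of radius $2B$.

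> **Algorithm 1: CounterPair**
>
> 1. Set $w_1=0$.
> 2. For $t=1,\dots,n$, read a record $(x,o)$ and set
> $$\nabla_t=-\sum_{a\ne b}\phi_{ab}(o)\,\mathbf 1[\langle w_t,x_{ab}\rangle<1]\,x_{ab},\qquad w_{t+1}=\Pi(w_t-\eta\nabla_t).$$
> 3. Return $\bar w=\frac1n\sum_{t=1}^nw_t$.

We call the weights *$(\beta,V)$-valid* if, for every pair and every state,

$$\mathbb E_\theta\phi_{ab}\ \ge\ \Delta_{ab}(\theta)-2\beta+\frac{\mathbb E_\theta\phi_{ab}^2}{V},\qquad\text{and}\qquad \mathbb E_\theta\phi_{ab}\le0\ \text{ if }\Delta_{ab}(\theta)=0. \tag{7}$$

Ordinary IPS weights violate the second condition. Their mean is $r_a$, whatever the value of $r_b$.

### 5.2 Weights from the Optimal Audit

**Lemma 2.** *If $\delta(\beta)>0$, there are $(\beta,V)$-valid weights with $V=4\beta/\delta(\beta)$.*

*Proof.* Fix a pair and drop its indices. For functions $\psi$ from feedback values to $[-1,1]$, and for $\mu,\nu$ as in (3), let

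$$F(\psi,\mu,\nu)=\mathbb E_\mu[2\psi-\psi^2]-\mathbb E_\nu[2\psi+\psi^2].$$

Its maximum over $\psi$ is $D(P_\mu,P_\nu)$. Every maximizer equals $(P_\mu-P_\nu)/(P_\mu+P_\nu)$ wherever the denominator is positive.

The function $F$ is concave in $\psi$ and linear in $(\mu,\nu)$, and both domains are compact and convex. It therefore has a saddle point $(\psi,\mu^*,\nu^*)$, with value $\delta'\ge\delta(\beta)$. The formula for the maximizer gives

$$\mathbb E_{\mu^*}\psi=\frac{\delta'}2,\qquad\mathbb E_{\nu^*}\psi=-\frac{\delta'}2,\qquad\mathbb E_{\mu^*}\psi^2+\mathbb E_{\nu^*}\psi^2=\delta'.$$

Since $\mu^*$ and $\nu^*$ separately minimize $F$, all feasible $\mu$ and $\nu$ satisfy

$$\mathbb E_\mu[2\psi-\psi^2]\ \ge\ 0\ \ge\ \mathbb E_\nu[2\psi+\psi^2]. \tag{8}$$

Let $f(\theta)=\mathbb E_\theta[2\psi-\psi^2]$ and $A=-\min_\theta f(\theta)$. Averaging $f$ over $\nu^*$ shows that $A\ge\delta'$.

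Suppose $\Delta(\theta)\ge\beta$. Mix $\theta$, with weight $\beta/\Delta(\theta)$, with a minimizer of $f$. This mixture is a feasible $\mu$, so (8) gives $f(\theta)\ge A(\Delta(\theta)/\beta-1)$. If instead $\Delta(\theta)<\beta$, we use $f(\theta)\ge-A$. In both cases,

$$\frac\beta Af(\theta)\ge\Delta(\theta)-2\beta .$$

Set $\phi=2\beta\psi/A$. The left side equals $\mathbb E_\theta\phi-\frac{A}{4\beta}\mathbb E_\theta\phi^2$, and $A/(4\beta)\ge1/V$. This proves the first condition of (7). The second follows from (8) when $\nu$ is a point mass. ∎

### 5.3 Convergence Rate

**Theorem 2.** *Run CounterPair with $(\beta,V)$-valid weights and $\eta=1/(2K^2V)$. On every $B$-separable instance,*

$$\mathbb E\,\mathrm{Reg}(\bar w)\le\frac{4K^2B^2V}{n}+18K^2B\beta .$$

*In particular, for any click model, $n\ge B/\delta(\beta)$ records give expected regret at most $34K^2B\beta$.*

*Proof.* The function

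$$L(w)=\mathbb E\sum_{a\neq b}\Delta_{ab}\,(1-\langle w,x_{ab}\rangle)_+$$

is convex and bounds $\mathrm{Reg}(w)$ from above. Condition on $w_t$, $x$ and $\theta$. Call a pair *active* if $\langle w_t,x_{ab}\rangle<1$. For an active pair put

$$u=\mathbb E_\theta\phi_{ab},\qquad S_{ab}=\mathbb E_\theta\phi_{ab}^2/V,\qquad \gamma=\langle2w^*-w_t,x_{ab}\rangle .$$

This pair contributes $u\gamma$ to the conditional mean of $\langle\nabla_t,w_t-2w^*\rangle$, and $|\gamma|\le8B$.

If $\Delta_{ab}>0$, separability gives $\gamma\ge1+(1-\langle w_t,x_{ab}\rangle)$. By (7),

$$u\gamma\ge(\Delta_{ab}+S_{ab})\gamma-16B\beta\ge\Delta_{ab}(1-\langle w_t,x_{ab}\rangle)+S_{ab}-16B\beta .$$

If $\Delta_{ab}=0$, then (7) gives $S_{ab}-2\beta\le u\le0$. Hence $|u|\le2\beta$ and $S_{ab}\le2\beta$, so

$$u\gamma\ge-16B\beta\ge S_{ab}-18B\beta .$$

Summing over active pairs and taking expectations yields

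$$\mathbb E\langle\nabla_t,w_t-2w^*\rangle\ge\mathbb EL(w_t)+\mathbb E\sum_{\text{active}}S_{ab}-18K^2B\beta .$$

By Cauchy–Schwarz, $\|\nabla_t\|^2\le4K^2\sum_{\text{active}}\phi_{ab}^2$. Our choice of $\eta$ then gives $\frac\eta2\mathbb E\|\nabla_t\|^2\le\mathbb E\sum_{\text{active}}S_{ab}$. Projection does not increase the distance to $2w^*$, so

$$\mathbb E\|w_{t+1}-2w^*\|^2\le\mathbb E\|w_t-2w^*\|^2-2\eta\big(\mathbb EL(w_t)-18K^2B\beta\big).$$

Sum over $t$, use $\|w_1-2w^*\|^2\le4B^2$, and apply Jensen's inequality to $L$. This proves the first claim. The second follows from Lemma 2. ∎

Theorems 1 and 2 together establish (1). Each step takes $O(K^2+Kd)$ operations once the weights are available. The weights depend only on the click model and $\beta$, so they are computed once, without reference to the features. Section 6 gives a closed form for the position-based model.

### 5.4 Unbiasedness

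**Corollary 1.** *Fix a local click model and suppose Assumption 1 holds. Regret $\epsilon$ is attainable on $B$-separable instances in time polynomial in $B$, $d$ and $1/\epsilon$ if and only if every ordered pair has a function $\phi_{ab}$ of the feedback with*

$$\mathbb E_\theta\phi_{ab}=0\ \text{ whenever }r_a\le r_b,\qquad \mathbb E_\theta\phi_{ab}>0\ \text{ whenever }r_a>r_b .$$

*Proof.* If such functions exist, scale them so that the positive means are at least 1. For every $\beta$ they are then valid with $V=\max_{\theta,a,b}\mathbb E_\theta\phi_{ab}^2/(2\beta)$. Apply Theorem 2 with $\beta=\epsilon/(36K^2B)$.

Suppose some pair has no such function. By the separation theorem, the convex hull of $\{P_\theta:r_a>r_b\}$ meets the linear span of $\{P_\theta:r_a\le r_b\}$. Thus $P_\pi=P_{\zeta^+}-P_{\zeta^-}$, where $\pi$ is a distribution on the first set of states and $\zeta^\pm$ are non-negative measures on the second.

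The measures $\pi+\zeta^-$ and $\zeta^+$ have equal mass. Normalizing them gives $\mu$ and $\nu$ with $P_\mu=P_\nu$ and $\mathbb E_\mu\Delta_{ab}>0=\mathbb E_\nu\Delta_{ab}$. So $\delta(\beta)=0$ for some $\beta>0$, and Theorem 1 applies. ∎

### 5.5 Illustrative Example

Take $K=2$, binary relevance and noise-free clicks. Up to a rescaling of the features, consider three types of query.

| Probability | $x_{12}$ | $(r_1,r_2)$ |
|---|---|---|
| $1/3$ | $(1,1)$ | $(1,0)$ |
| $1/6$ | $(-1,1)$ | $(1,0)$ |
| $1/2$ | $(0,3)$ | $(1,1)$ |

The ranker $w^*=(0,1)$ is perfect. For $w=(s,t)$, the expected IPS hinge objective is, up to scaling and an additive constant,

$$2(1-s-t)_++(1+s-t)_++3\max\{2,\,1+3|t|\}.$$

For $t<1$ the best choice is $s=1-t$, and the overall minimum is at $t=1/3$. So the unique minimizer is $w=(2/3,1/3)$, which misranks the second type and has regret $1/6$. This is the ranker that IPS-weighted SGD and CounterSample approach on an unlimited log. The weights of Corollary 1 give the third type mean zero and remove its influence.

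## 6 The Price of Position Bias

In the *position-based model*, each relevance is one of $g\ge2$ grades $0\le\rho_1<\dots<\rho_g\le1$. Each query is shown $m$ times. In each impression, position $a$ is examined with probability $p_a$, and an examined item is clicked with probability $r_a$. All these draws are independent, and $p_1\ge\dots\ge p_K>0$.

Let $c_a$ be the number of clicks on item $a$, and define

$$q_a=\min\{1,mp_a\},\qquad W=\frac{1}{q_{K-1}\,q_K^{\,g-1}} .$$

Hidden constants in this section depend only on the grades.

### 6.1 Learning with Unlimited Computation

The following standard bound is our baseline. Let $\Lambda(s)=\min\{1,(1-s)_+/2\}$.

**Theorem 3.** *In any click model, suppose that $\hat r_a(o)$ has mean $r_a$ and second moment at most $S$ in every state. Let $\hat w$ minimize the average of $\sum_{a\ne b}\hat r_a\Lambda(\langle w,x_{ab}\rangle)$ over the log, subject to $\|w\|\le B$. On $B$-separable instances,*

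$$\mathbb E\,\mathrm{Reg}(\hat w)\le4K^2B\sqrt{S/n}.$$

*Proof.* We have $\Lambda(s)+\Lambda(-s)=1$ and $r_a=\min(r_a,r_b)+\Delta_{ab}$. The expected objective is therefore a constant plus $\mathbb E\sum_{a\ne b}\Delta_{ab}\Lambda(\langle w,x_{ab}\rangle)$. This term vanishes at $w^*$ and is always at least $\mathrm{Reg}(w)/2$.

Since $\Lambda$ is $\frac12$-Lipschitz, symmetrization and contraction [21, Chapter 26] bound the expected one-sided uniform deviation for each pair by

$$\frac Bn\,\mathbb E\Big\|\sum_{t=1}^n\varepsilon_t\,\hat r_{t,a}\,x_{t,ab}\Big\|\le2B\sqrt{S/n},$$

where the $\varepsilon_t$ are independent random signs. Summing over pairs completes the proof. ∎

The IPS estimate $\hat r_a=c_a/(mp_a)$ has $S\le2/q_K$. Thus $O(K^4B^2/(q_K\epsilon^2))$ records suffice, for any $g$ and $m$.

Order $1/q_K$ records are also necessary for small constant regret. Let $r_{K-1}$ be uniform on $\{\rho_1,\rho_2\}$, and let $r_K$ be either always $\rho_1$ or always $\rho_2$. With the same features, these two instances require opposite orders. Their logs can be coupled to agree unless position $K$ is examined.

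### 6.2 Impact of Relevance Grades

**Theorem 4.** *Consider the position-based model on $B$-separable instances.*

1. *If $m\ge g-1$, CounterPair reaches expected regret $\epsilon$ from $O(K^4B^2W/\epsilon^2)$ records. The expected number of pair gradients it evaluates is $O(K^6B^2/\epsilon^2)$, regardless of the propensities.*
2. *Under Assumption 1 there is $\epsilon_0>0$, depending only on the grades, such that the following holds for every $c$ and all large $B$. A learner of size $B^c$ needs more than $W/2$ records to guarantee expected regret $\epsilon_0$. If $m\le g-2$, no such learner exists.*

*Proof of part 1.* Let $\kappa$ be the smallest gap between grades, and define

$$u(r_a,r_b)=\kappa^{-g}\sum_{i=2}^g\ \prod_{l<i}(r_a-\rho_l)\prod_{l\ge i}(\rho_l-r_b).$$

At grade values, the $i$-th summand is zero unless $r_a\ge\rho_i>r_b$, in which case it is at least $\kappa^g$. So $u=0$ if $r_a\le r_b$, and $u\ge1$ otherwise. Every monomial $r_a^jr_b^k$ of $u$ has $j,k\le g-1$ and $j+k\le g$.

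For $j\le g-1\le m$, the non-negative statistic

$$\hat r_a^{[j]}=\binom{c_a}{j}\Big/\Big(\binom mj p_a^j\Big)$$

has mean $r_a^j$. If $I$ and $I'$ are independent uniform $j$-subsets of the impressions, then

$$\mathbb E\big(\hat r_a^{[j]}\big)^2\le\mathbb E\,p_a^{-|I\cap I'|}\le\sum_{l=0}^j\binom jl\Big(\frac{j}{mp_a}\Big)^l\le\Big(\frac g{q_a}\Big)^j .$$

Replace each monomial of $u$ by $\hat r_a^{[j]}\hat r_b^{[k]}$, and call the result $\hat u$. The two items are independent given the state, and $q_a^{-j}q_b^{-k}\le W$. Hence, for a constant $C$,

$$\mathbb E_\theta\hat u=u,\qquad\mathbb E_\theta|\hat u|\le C,\qquad\mathbb E_\theta\hat u^2\le CW .$$

We now borrow the idea of sampling in proportion to weights from CounterSample [12]. With probability $\min\{1,|\hat u|/W\}$, set $\phi_{ab}=\mathrm{sign}(\hat u)\max\{|\hat u|,W\}$. Otherwise set $\phi_{ab}=0$. Then

$$\mathbb E_\theta\phi_{ab}=u,\qquad\mathbb E_\theta\phi_{ab}^2\le2CW,\qquad\Pr(\phi_{ab}\ne0)\le C/W .$$

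So $\nabla_t$ is an unbiased subgradient of the convex function

$$L'(w)=\mathbb E\sum_{a\ne b}u(r_a,r_b)(1-\langle w,x_{ab}\rangle)_+ ,$$

which bounds the regret from above and vanishes at $w^*$. Moreover, $\mathbb E\|\nabla_t\|^2\le8CK^4W$. Telescoping $\|w_t-w^*\|^2$ gives

$$\mathbb EL'(\bar w)\le \frac{B^2}{2\eta n}+4\eta CK^4W .$$

The best $\eta$ yields $K^2B\sqrt{8CW/n}$. The expected number of non-zero weights is at most $nK^2C/W$. Both bounds in part 1 follow. ∎

*Proof of part 2.* Take $a=K-1$ and $b=K$, and fix all other items at $\rho_1$. Let

$$\pi_j\ \propto\ \prod_{l\ne j}(\rho_l-\rho_j)^{-1},\qquad\sum_j|\pi_j|=1,\qquad \pi_1>0 .$$

These are divided-difference coefficients, so $\sum_j\pi_jf(\rho_j)=0$ for every polynomial $f$ of degree at most $g-2$.

Define a signed measure on $(r_a,r_b)$ with mass $\pi_j$ at $(\rho_2,\rho_j)$ and mass $-\pi_j$ at $(\rho_1,\rho_j)$. Its positive part $\mu$ and its negative part $\nu$ are probability distributions. The only state in its support with $r_a>r_b$ is $(\rho_2,\rho_1)$, which belongs to $\mu$. Therefore

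$$\mathbb E_\nu\Delta_{ab}=0,\qquad\mathbb E_\mu\Delta_{ab}=\beta_0:=\pi_1(\rho_2-\rho_1).$$

Condition on which positions are examined in which impressions. The probability of any click pattern is then a polynomial in $(r_a,r_b)$. Its degree in each variable is at most the number of examinations of that item.

Consequently, $\mu$ and $\nu$ induce the same conditional law unless $a$ is examined at least once and $b$ is examined at least $g-1$ times. That event has probability at most $q_aq_b^{g-1}=1/W$, and it is impossible if $m\le g-2$. By (2), $\delta(\beta_0)\le2/W$, and $\delta(\beta_0)=0$ if $m\le g-2$. Apply Theorem 1 with $\epsilon_0=\beta_0/C_0$. ∎

### 6.3 Effect of Incomplete or Misspecified Propensities

**Corollary 2.** *Let $K=2$, with one impression per query, binary relevance and noise-free clicks. In each model below, $O(B^2/\epsilon^2)$ records suffice statistically. Under Assumption 1, however, there is a constant regret that no polynomial-size learner can guarantee.*

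1. *The user examines exactly one position, chosen uniformly.*
2. *Positions are examined independently with probabilities $fp_1$ and $fp_2$. Here $p_1,p_2>0$ are known constants, and $f\in\{1-\chi,1\}$ is a hidden part of the query's state, for any fixed $\chi\in(0,\frac12)$.*

*Proof.* In model 1, let $\mu$ be uniform on $\{(1,0),(0,1)\}$ and let $\nu$ be uniform on $\{(0,0),(1,1)\}$. Then $P_\mu=P_\nu$, so $\delta(1/2)=0$.

In model 2, put $y_a=fr_a$. The click distribution is an affine function of $(y_1,y_2,y_1y_2)$. The states with $r_1\le r_2$ include the four affinely independent points

$$(0,0,0),\quad(0,1,0),\quad(1,1,1),\quad\big(1-\chi,\,1-\chi,\,(1-\chi)^2\big).$$

Their average lies in the interior of their convex hull. It stays inside after mixing in a small amount of the state $(r_1,r_2)=(1,0)$. Hence $\delta(\beta)=0$ for some $\beta>0$. Theorem 1 now gives both lower bounds.

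The statistical bounds follow from Theorem 3. In model 2 we apply it to $y_a$ in place of $r_a$, which preserves the order within each query and changes the regret by a factor of at most 2. ∎

Model 1 satisfies the click assumptions of [12] with $M=2$. If the two positions are instead examined independently, with the same propensities, Theorem 4 gives an efficient learner. Tractability therefore depends on the joint distribution of examinations.

### 6.4 Discussion

We return to the question of Section 1. Take two positions with propensity $1/M$, a constant number of impressions and a small constant target regret. Let $B=M^{\zeta}$ for an arbitrarily small constant $\zeta>0$. Up to a factor $O(M^{2\zeta})$, Theorems 3 and 4 give the following log sizes.

| Setting | Unlimited time | Time polynomial in $M$ |
|---|---|---|
| Two grades, one impression | $M$ | $M^2$ |
| $g$ grades, at least $g-1$ impressions | $M$ | $M^g$ |
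| $g$ grades, fewer than $g-1$ impressions | $M$ | no polynomial size suffices |

The choice of binary relevance therefore affects the complexity of the problem. The datasets used in [12] have five grades, which their simulation reduces to two. If each grade has its own click probability, the worst-case exponent rises from 2 to 5, and each query must be shown at least four times. If relevance is real-valued, no fixed number of impressions permits efficient learning to every accuracy.

## 7 Conclusion

We have related efficient Counterfactual LTR to a hypothesis test on the clicks alone. For local click models, the test gives both a lower bound for all efficient learners and the weights of an SGD method. In the position-based model the two bounds have the same dependence on the propensities, and its exponent is the number of relevance grades. Sampling removes the propensities from the number of gradient evaluations, but no efficient method can avoid their effect on the size of the log.

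Several questions remain open. First, for general click models the two sides of (1) differ by a factor $B$ and in the argument of $\delta$. Second, the lower bound does not cover non-local models, such as cascades on long lists. Third, our hard instances use worst-case features and an unoptimized constant $C_0$, so the size of the effect on real logs remains to be measured. Finally, CounterPair needs a known click model and a separable instance. Corollary 2 limits how far the first requirement can be relaxed without assumptions on the features.
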